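# The Exact Price of Task Conflict in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much experience a network of agents needs in order to learn one policy for many randomly overlapping tasks. For $N$ tasks of horizon $H$ on $S$ states, the answer depends on the load $D=NH/S$, the average number of tasks whose trajectory passes through a state. Suppose a random policy solves each task with probability $p$. Below load $\log H$, a constant number of episodes per agent suffices to solve any fixed fraction $v\in(p,1)$ of the tasks. A policy that does so exists up to a sharp threshold at load of order $H$. But when $D\gg\log H$ and the environments are large, the number of episodes per agent that is necessary and sufficient to find one is $\exp((1+o(1))D\,\mathrm{kl}(v\|p))$. The lower bound is unconditional and allows unlimited computation and communication. We obtain the whole learning curve for every reward distribution, and extend the lower bound to arbitrary tree-structured tasks whose states and actions are named at random.

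## 1 INTRODUCTION

Multi-task reinforcement learning (MTRL) asks for one policy that performs well in several environments. When their state spaces overlap, the action chosen at a state for one task is imposed on every other task that visits it. Joint training can then be much harder than training on the tasks separately.

Zeng et al. (2021) formulated this problem over a network of agents. They showed that gradient domination fails, and proved that decentralized policy gradient reaches a global optimum when certain visitation ratios agree across the tasks. Their GridWorld experiments distinguish three situations: no conflict, resolvable conflict and unresolvable conflict. The algorithm found the optimum in all three, and they asked how far their assumption can be relaxed.

Two questions lie behind these observations. When are the conflicts among many tasks resolvable? If they are resolvable, and each task is easy alone, can the agents learn to resolve them? We answer both for randomly overlapping tasks.

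**Main Contributions**

- We compute the limiting value of the best shared policy. With $A$ actions and binary rewards, it solves a fraction $v$ of the tasks up to the sharp threshold $N=S\log A/\mathrm{kl}(v\|p)$ (Theorem 1).
- We compute the best value that any algorithm attains with $M$ episodes per agent (Theorem 2). The sample costs of the tasks sharing a state multiply. The lower bound covers sampled policy gradient, actor-critic methods, gradient surgery and distillation, with any policy parameterization.
- We locate the onset of this effect at load of order $\log H$ (Theorem 3). With polynomially many episodes in $H$, the agents can learn only about a $(\log H)/H$ fraction of the tasks that one policy can hold.
- We extend the lower bound to arbitrary tree-structured tasks, which may be stochastic, densely rewarded and identical up to renaming (Theorem 4).

### 1.1 Related Works

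Global guarantees for a common policy typically assume shared dynamics (Zeng et al., 2024), or carry an error that grows with the heterogeneity (Jin et al., 2022; Labbi et al., 2026). Computing the best memoryless policy is NP-hard in the worst case (Steimle et al., 2021). These results do not describe typical instances, and hardness of computation places no limit on what can be learned from data.

Kwon et al. (2021) prove an exponential sample lower bound when the identity of the task is hidden during training. If it is revealed, a number of episodes polynomial in the size of the models suffices (Kwon et al., 2021; Zhou et al., 2023). Our agents know their tasks, and we study budgets too small to learn the models.

The closest work is that of Malik et al. (2021). They construct a worst-case distribution of individually easy environments in which a hidden common policy takes exponentially many queries in the horizon to find. Our tasks are independent and have no planted solution. We identify the load as the controlling parameter, and obtain the exact exponent with a matching algorithm. Bossens and Sobey (2021) study a related notion of task capacity in lifelong learning.

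Theorem 1 is analogous to storage capacity (Gardner, 1988) and to the random energy model (Derrida, 1981). The factor $(\log H)/H$ resembles the algorithmic gap in random $k$-SAT (Coja-Oghlan, 2010; Bresler and Huang, 2021). That gap is computational and is proved for restricted classes of algorithms, while ours is statistical and holds for all algorithms.

## 2 MULTI-TASK REINFORCEMENT LEARNING

### 2.1 MTRL Formulation

There are $N$ agents on a connected communication graph. Agent $i$ acts in a Markov decision process (MDP) with states $\mathcal S_i\subseteq\mathcal S$ and actions $\mathcal A$, where $|\mathcal S|=S$ and $|\mathcal A|=A\ge2$. A policy $\pi$ maps each state to a distribution over actions. As in Zeng et al. (2021), it sees neither the task index nor the history. Writing $V_i^\pi\in[0,1]$ for its expected return from the start state of task $i$, the objective is
$$J(\pi)=\frac1N\sum_{i=1}^NV_i^\pi,\qquad J^*=\max_\pi J(\pi).$$

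An *$M$-episode learner* runs at most $M$ episodes in each task and outputs a policy $\hat\pi$. Every decision may depend on all earlier observations of all agents.

### 2.2 Randomly Overlapping Tasks

Fix a distribution $\nu$ on $[0,1]$, a horizon $H$, and a width $w$ with $wH\le S$. Each task is drawn independently as follows.

1. Choose $H$ disjoint layers of $w$ states uniformly from $\mathcal S$, and a uniform start state in the first layer.
2. Give each state-action pair outside the last layer reward zero and an independent uniform successor in the next layer.
3. Give each pair in the last layer an independent reward from $\nu$. The episode then ends.

Once drawn, a task is a deterministic, time-homogeneous MDP. A discount factor would only rescale $J$, so we omit it. If $S=wH$, all tasks have the same state space. Learners know the distribution of the tasks but not the draw.

Our results are expressed through the *load* $D=NH/S$ and the function
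$$\Phi(x)=\inf_{\lambda>0}\frac{x+\Lambda(\lambda)}{\lambda},\qquad \Lambda(\lambda)=\log\mathbb E_{R\sim\nu}e^{\lambda R}.$$
Logarithms are natural. The function $\Phi$ is continuous and nondecreasing. It runs from the mean of $\nu$ at $x=0$ to the top of the support at $x=\infty$. For $\nu=\mathrm{Bernoulli}(p)$, $\Phi(x)$ is the largest $v\in[p,1]$ such that
$$\mathrm{kl}(v\|p):=v\log\frac vp+(1-v)\log\frac{1-v}{1-p}\le x.$$

## 3 DECENTRALIZED POLICY SEARCH

Changing the action at one state reroutes about $D$ tasks, so the agents' data quickly become obsolete. Our first method frees only a small set of states. Each agent can then try nearly every route that these states allow.

> **Algorithm 1: Restricted Policy Search**
>
> **Initialization:** The agents share a parameter $y>0$, a default action, and a set $F\subseteq\mathcal S$ of $\lfloor yN/\log A\rfloor$ states. Let $\Pi_F$ be the deterministic policies that play the default outside $F$, and let $d=\lfloor\log_AM\rfloor$.
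>
> 1. For each word in $\mathcal A^d$, each agent runs one episode. It plays the $j$-th letter at its $j$-th visit to $F$ for $j\le d$, and the default otherwise.
> 2. The agents relay their episodes through the graph.
> 3. For $\sigma\in\Pi_F$, let $\hat V_i^\sigma$ be the reward of an episode of task $i$ consistent with $\sigma$, or zero if there is none. Output the lexicographically first maximizer of $\sum_i\hat V_i^\sigma$.

The last step is an exhaustive search, so Algorithm 1 is economical in samples but not in time. At low load a fast method suffices.

> **Algorithm 2: Sequential Commitment**
>
> **Initialization:** No state has an assigned action.
>
> For $i=1,\dots,N$, agent $i$ does the following.
>
> 1. Run $M$ episodes, playing the assigned actions where they exist and independent uniform actions elsewhere.
> 2. Assign the actions of a best episode, and pass the assignment on.
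>
> Output any policy extending the final assignment.

## 4 SAMPLE COMPLEXITY ANALYSIS

We keep $A$ and $\nu$ fixed and let the other parameters vary with $H\to\infty$. All proofs are in the supplementary material.

**Assumption 1.** $w/H\to\infty$ and $D/\log H\to\infty$.

**Theorem 1.** *Under Assumption 1, $J^*-\Phi(H\log A/D)\to0$ in probability.*

Our main result is that learning replaces $H\log A$ by $\log M$.

**Theorem 2.** *Suppose Assumption 1 holds, $M\ge1$, and $MH=o(\sqrt w)$. Then*
$$\sup_{M\text{-episode learners}}\mathbb E\,J(\hat\pi)=\Phi\!\left(\frac{\min\{\log M,\;H\log A\}}{D}\right)+o(1).$$
*Algorithm 1 approaches this value for a suitable $y$. The formula is unchanged if each agent may spend its $MH$ transitions on arbitrary state-action pairs through a simulator.*

Some restriction on $M$ is needed, since an agent with enough samples can reconstruct its environment. For $w\ge A^{3H}$, the theorem covers every $M\le A^H$, and hence the entire curve from chance level to $J^*$.

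Take Bernoulli$(p)$ rewards and fix $v\in(p,1)$ and $\delta\in(0,1)$. Write $\mathrm{kl}=\mathrm{kl}(v\|p)$, and suppose $w\gg H$ and $w\ge e^{3D\,\mathrm{kl}}$. Inverting $\Phi$, and using Theorem 3 below for the first row, gives three regimes.

| Load | Is value $v$ attainable? | Episodes per agent |
|---|---|---|
| $D\le(1-\delta)\log H$ | yes | $O(1)$ |
| $\log H\ll D\le(1-\delta)H\log A/\mathrm{kl}$ | yes | $\exp((1+o(1))D\,\mathrm{kl})$ |
| $D\ge(1+\delta)H\log A/\mathrm{kl}$ | no | no budget suffices |

For $v$ near one, the middle exponent approaches $D\log(1/p)$. A single task takes about $1/p$ episodes. With a shared policy, every agent pays roughly the cost of solving $D$ tasks at once by luck.

**Remark 1.** The gap already appears at polynomial size. Let $A=2$, $p=0.01$, $w=H^9$, $S=H^{10}$ and $N=H^9\lceil\log^2H\rceil$. Alone, each task is solved with probability above $0.99$ by 500 random episodes, and some shared policy solves a $1-o(1)$ fraction of the tasks. Yet with $H^3$ episodes per agent, every learner has expected value at most $0.01+o(1)$.

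The idea of the lower bound is that a learner can choose only among policies whose trajectories it has seen in many tasks. We show that, however it explores, there are at most about $M^{S/H}$ such policies. Each of them joins this list before most of its rewards are revealed.

### 4.1 Conflicts at Low Load

The condition on $D$ in Assumption 1 is at the right scale.

**Theorem 3.** *Fix $M$ and $\delta\in(0,1)$. If $w/H\to\infty$ and $D\le(1-\delta)\log H$, then Algorithm 2 satisfies*
$$\mathbb E\,J(\hat\pi)\ge\mathbb E\max\{R_1,\dots,R_M\}-o(1),$$
*where the $R_j$ are independent draws from $\nu$.*

Each agent therefore does as well as it would with $M$ random trials and a policy of its own.

### 4.2 Arbitrary Tasks

The obstruction does not depend on random terminal rewards. A *tree task* is a finite episodic MDP with one start state, in which each state is reached by exactly one history and all returns lie in $[0,1]$. Its transition probabilities, reward function and discount factor are otherwise arbitrary. To *scramble* it, name its states by a uniform injection into $\mathcal S$, and rename the actions at each state by an independent uniform permutation. The first example of Zeng et al. (2021) creates conflict in a similar way, by swapping left and right at some states.

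Suppose every episode lasts at least $L$ steps. For a state $z$ at depth $L$ of task $i$, let $u_i(z)$ be the expected return of an episode that reaches $z$ and acts uniformly from then on.

**Theorem 4.** *Independently scramble any $N$ such tasks, the largest of which has $o(\sqrt S)$ states. Put $D=NL/S$, and suppose $L\to\infty$ and $D/\log L\to\infty$.*

*(a) Every $M$-episode learner, even one that knows the unscrambled tasks, satisfies*
$$\mathbb E\,J(\hat\pi)\le\frac1N\sum_{i=1}^N\max_zu_i(z)+\sqrt{\frac{\log M}{2D}}+o(1).$$

*(b) Fix $p,\delta\in(0,1)$. Suppose the tasks are deterministic with returns in $\{0,1\}$, all $u_i(z)\ge p$, and $N\log(1/p)\le(1-\delta)S\log A$. Then $J^*\to1$ in probability.*

When $\log M=o(D)$, no learner does better than steering perfectly for $L$ steps and acting at random afterwards.

## 5 CONCLUSION

For randomly overlapping tasks, conflicts remain resolvable up to load of order $H$. Beyond load of order $\log H$, resolving them takes exponentially many episodes in the load, and we have determined the exponent. Our results are asymptotic and concern sampled access. They do not cover exact-gradient oracles, or tasks whose shared states have related meanings. The learning curve in the window $D=\Theta(\log H)$ remains open, as does the value attainable in polynomial time.

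## References

- D. Bossens and A. Sobey. Lifetime policy reuse and the importance of task capacity. arXiv:2106.01741, 2021.
- G. Bresler and B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. FOCS, 2021.
- A. Coja-Oghlan. A better algorithm for random $k$-SAT. *SIAM J. Comput.*, 2010.
- A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
- A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.
- E. Gardner. The space of interactions in neural network models. *J. Phys. A*, 1988.
- H. Jin, Y. Peng, W. Yang, S. Wang, and Z. Zhang. Federated reinforcement learning with environment heterogeneity. AISTATS, 2022.
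- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS, 2021.
- S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. AISTATS, 2026.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- D. Malik, Y. Li, and P. Ravikumar. When is generalizable reinforcement learning tractable? NeurIPS, 2021.
- L. Steimle, D. Kaufman, and B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.
- S. Zeng, M. A. Anwar, T. Doan, A. Raychowdhury, and J. Romberg. A decentralized policy gradient approach to multi-task reinforcement learning. UAI, 2021.
- S. Zeng, T. Doan, and J. Romberg. Natural policy gradient and actor critic methods for constrained multi-task reinforcement learning. arXiv:2405.02456, 2024.
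- R. Zhou, R. Wang, and S. Du. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. ICML, 2023.

---

# Supplementary Materials

## A PROOFS

We write $\sigma$ for a deterministic policy. No trajectory repeats a state, so $J(\pi)$ is the mean of $J(\sigma)$ when the actions $\sigma(s)\sim\pi(\cdot|s)$ are drawn independently. Hence $J^*$ is attained by a deterministic policy, and we may assume that a learner outputs a deterministic policy $\hat\sigma$.

By passing to subsequences, we assume that $(\log M)/D$ and $H/D$ converge in $[0,\infty]$. In the model of Section 2.2, a fixed policy visits a uniformly random $H$-subset of $\mathcal S$ in each task and receives a reward with law $\nu$. Assumption 1 implies $S/H^2\to\infty$ and, eventually, $N\ge S/H\ge H$.

### A.1 Proof of Theorem 1

We combine a second moment bound with concentration, following Frieze (1990).

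**Lemma A.1.** *Let the tasks be independent and $N\to\infty$. Fix $y>y'\ge0$, and define $\Pi_F$ as in Algorithm 1. Suppose there are random variables $W(\sigma)$, $\sigma\in\Pi_F$, such that:*

1. *$0\le W(\sigma)\le e^{y'N}$ and $\mathbb EW(\sigma)=1$;*
2. *$W(\sigma)>0$ implies $J(\sigma)\ge v$;*
3. *for each fixed $\eta>0$, $\mathbb E[W(\sigma)W(\sigma')]\le e^{o(N)}$ uniformly over pairs that differ on at least $\eta N$ states.*

*Then $\max_{\Pi_F}J\ge v-o(1)$ with probability tending to one.*

*Proof.* Let $Z=\sum_\sigma W(\sigma)$, so that $\mathbb EZ=|\Pi_F|\ge e^{yN}/A$. For small fixed $\eta$, a Hamming ball of radius $\eta N$ in $\Pi_F$ has at most $e^{(y-y')N/2}$ elements. Every pair contributes at most $e^{y'N}$ to $\mathbb EZ^2$. The close pairs therefore contribute at most $(\mathbb EZ)^2$, and the other pairs at most $e^{o(N)}(\mathbb EZ)^2$.

By Cauchy–Schwarz, $\mathbb P(\max_{\Pi_F}J\ge v)\ge\mathbb P(Z>0)\ge e^{-o(N)}$. Replacing one task changes the maximum by at most $1/N$. By McDiarmid's inequality, it deviates from its mean by $t$ with probability at most $2e^{-2Nt^2}$. So the mean is at least $v-o(1)$, and the claim follows. ∎

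Let $x=\lim H\log A/D=\lim S\log A/N$. The Chernoff and union bounds give
$$\mathbb P(J^*\ge v)\le A^Se^{-N(\lambda v-\Lambda(\lambda))}.$$
If $x<\infty$ and $v>\Phi(x)$, this tends to zero for a suitable $\lambda$. If $x=\infty$, then $J^*\le\Phi(\infty)$ almost surely. This proves the upper bound.

If $x=0$, any fixed policy gives the lower bound. Otherwise fix $0<y<x$ and $v<\Phi(y)$. By continuity of $\Phi$,
$$I(v):=\sup_{\lambda\ge0}\{\lambda v-\Lambda(\lambda)\}<y.$$
Cramér's theorem for half-lines (Dembo and Zeitouni, 1998, Corollary 2.2.19) states that the mean of $N$ independent draws from $\nu$ is at least $v$ with probability $P=e^{-NI(v)+o(N)}$. So $W(\sigma)=\mathbb 1[J(\sigma)\ge v]/P$ satisfies conditions 1 and 2.

Suppose $\sigma$ and $\sigma'$ differ on at least $\eta N$ states. In one task, the trajectory of $\sigma$ misses all of them with probability at most $e^{-\eta D}$. Otherwise the two policies take different actions at some step, and each later transition reunites them with probability $1/w$. They therefore end in the same state-action pair with probability at most $e^{-\eta D}+H/w=o(1)$.

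Distinct final pairs have independent rewards. Thus for each fixed $\lambda\ge0$,
$$\mathbb E\,e^{\lambda(V_i^\sigma+V_i^{\sigma'})}\le e^{2\Lambda(\lambda)}(1+o(1)).$$
By the Chernoff bound, both policies reach $v$ with probability at most $e^{-2NI(v)+o(N)}$. This is condition 3. Lemma A.1 now shows that, with probability tending to one,
$$\max_{\Pi_F}J\ge\Phi(y)-o(1).\tag{1}$$
Letting $y\uparrow x$ completes the proof. ∎

### A.2 Proof of Theorem 2

**Attaining the value.** Let $x=\lim\min\{\log M,H\log A\}/D$. If $x=0$, a fixed policy suffices. Otherwise run Algorithm 1 with a fixed $y\in(0,x)$.

For a fixed policy, the number of visits to $F$ in a task is hypergeometric, with mean $\mu=|F|H/S\sim yD/\log A\to\infty$ and variance at most $\mu$. Since $y<x$, eventually $d\ge(1+c)\mu$ for a constant $c>0$. By Chebyshev's inequality, the probability $\theta$ of more than $d$ visits tends to zero.

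Fix $\varepsilon>0$. The probability that some $\sigma\in\Pi_F$ makes more than $d$ visits in at least $\varepsilon N$ tasks is at most $e^{yN}2^N\theta^{\varepsilon N}\to0$. In a task where $\sigma$ makes at most $d$ visits, its trajectory has been observed, so $\hat V_i^\sigma=V_i^\sigma$. In every task, $\hat V_i^\sigma\le V_i^\sigma$. Hence $J(\hat\sigma)\ge\max_{\Pi_F}J-\varepsilon$ with probability tending to one. Apply (1), and let $\varepsilon\downarrow0$ and $y\uparrow x$.

**The forest model.** For the converse we use $N$ complete $A$-ary trees of depth $H$, with children indexed by actions. Each internal node has a uniform *label* in $\mathcal S$. Each leaf $u$ holds a random object that determines a payoff $R_u(\sigma)\in[0,1]$ for every $\sigma$. All labels and objects are independent.

A policy $\sigma$ follows one path in each tree, moving from a node with label $s$ to its child $\sigma(s)$. Let $\tilde J(\sigma)$ be its average payoff at the $N$ leaves it reaches. An *explorer* opens nodes adaptively, one at a time and each after its parent, and sees their contents. It opens at most $q$ nodes per tree.

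**Proposition 1.** *Suppose $H\to\infty$, $S/H^2\to\infty$, $D/\log H\to\infty$, and $\limsup(\log q)/D\le x<\infty$. Fix $\lambda,\delta>0$. Assume that $\mathbb Ee^{\lambda R_u(\sigma)}\le e^{\Lambda_i}$ for every $\sigma$ and every leaf $u$ of tree $i$. Then, with probability $1-e^{-\Omega(N)}$, every $\sigma$ whose $N$ paths have been opened satisfies*
$$\tilde J(\sigma)\le\frac1\lambda\Big(x+\frac1N\sum_i\Lambda_i\Big)+\delta.$$
*The probability bound is uniform over explorers and leaf distributions.*

The proof is in Section A.3.

**The converse.** Give the learner its start states and $MH$ simulator queries per task. Afterwards, run $\hat\sigma$ once in each task, for a total of $q_0=(M+1)H$ queries per task. Call a state *seen* in a task once it has been queried or returned there. Reveal the layer of each seen state, or the fact that it lies in no layer.

The tasks can be sampled as the queries arrive. A new pair in the last layer returns a fresh draw from $\nu$. For a new pair in an earlier layer, suppose $r$ states of the next layer have been seen. With probability $r/w$ the successor is uniform among them. Otherwise it is uniform among all states unseen in this task.

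An explorer can simulate this process on a forest whose leaves hold independent rewards from $\nu$. It takes each root label as the start state and *attaches* that state to the root. It answers a new query $(s,a)$ at an attached state as follows.

- In the last layer, it opens child $a$ and returns its reward.
- In an earlier layer, it declares the task *broken* with probability $r/w$. Otherwise it opens child $a$. If the label is unseen, it returns the label and attaches it to the child. If the label has been seen, it declares the task broken.

The first kind of break returns a uniform seen state of the next layer, and the second returns a uniform unseen state. Queries at unattached states, and later queries in a broken task, are answered from the correct conditional law using private randomness. The transcript then has exactly the law of the real one. At the end, the explorer opens all paths of $\hat\sigma$.

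At most $2q_0+1$ states are seen per task, so a task breaks with probability $O(q_0^2/w)=o(1)$. In an unbroken task, the return of $\hat\sigma$ equals its forest payoff. Thus $\mathbb EJ(\hat\sigma)\le\mathbb E\tilde J(\hat\sigma)+o(1)$.

Here $q\le q_0+H+1$, so $\log q=\log M+o(D)$. If $x=\lim(\log M)/D$ is finite, apply Proposition 1 with $\Lambda_i=\Lambda(\lambda)$ and optimize over $\lambda$ and $\delta$. This gives $\mathbb EJ(\hat\sigma)\le\Phi(x)+o(1)$, a bound that is trivial for $x=\infty$. Theorem 1 supplies the other term of the minimum. ∎

### A.3 Proof of Proposition 1

Condition on the explorer's private randomness, and let $\mathcal F_t$ be its history after $t$ openings. Given this history, unopened contents remain independent with their original laws. Whether the next node lies on a path of $\sigma$ is known before it is opened.

Fix $\varepsilon\in(0,1/4)$. Implicit constants may depend on $A$, $x$ and $\varepsilon$, and inequalities are asserted for large $H$.

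The *record* of $\sigma$ in a tree is the restriction of $\sigma$ to the labels opened so far on its path. A nonempty record is determined by an opened node and one action. So each tree gives rise to at most $K=Aq+1$ records, over all policies and all times. We pad with empty records to have exactly $K$ per tree.

The first lemma allows a union bound over a list that is built adaptively.

**Lemma A.2.** *For each $\sigma$, let $\tau(\sigma)$ be a stopping time, and let $E_\sigma\subseteq\{\tau(\sigma)<\infty\}$ satisfy $\mathbb P(E_\sigma\mid\mathcal F_{\tau(\sigma)})\le\beta$. Write $\Pi(\tau)=\{\sigma:\tau(\sigma)<\infty\}$. Then*
$$\mathbb P\big(|\Pi(\tau)|\le e^B\text{ and some }E_\sigma\text{ occurs}\big)\le e^B\beta.$$

*Proof.* Order $\Pi(\tau)$ by $\tau$, breaking ties lexicographically. The event $G_\sigma$ that $\sigma$ has rank at most $e^B$ belongs to $\mathcal F_{\tau(\sigma)}$. The probability in question is at most $\sum_\sigma\mathbb P(G_\sigma\cap E_\sigma)\le\beta\,\mathbb E\sum_\sigma\mathbb 1[G_\sigma]\le\beta e^B$. ∎

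The next lemma is the potential argument for specialist experts of Freund et al. (1997), with a softened penalty.

**Lemma A.3.** *Given a list of $Q$ partial maps from $\mathcal S$ to $\mathcal A$, there is a random policy $\xi\in\mathcal A^{\mathcal S}$ with the following property. Suppose $\sigma$ extends $m$ entries of the list. Let $k>0$, and let $Y$ be the set of states at which fewer than $k$ of these entries are defined. Then*
$$-\log\mathbb P(\xi=\sigma\text{ outside }Y)\le\frac1{1-\varepsilon}\Big(\frac mk\log\frac Qm+|Y|\log\frac1\varepsilon\Big).$$

*Proof.* Give each entry weight one, and process the states in a fixed order. If no entry is defined at $s$, choose $\xi(s)$ arbitrarily. Otherwise draw $\xi(s)$ in proportion to the total weight of the entries prescribing each action at $s$. Let $p_s$ be the probability of the action drawn. Among the entries defined at $s$, multiply the weights of those that agree by $(1-\varepsilon)/p_s+\varepsilon$, and of the others by $\varepsilon$. The total weight remains $Q$.

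Now force $\xi(s)=\sigma(s)$ outside $Y$, and sample as usual on $Y$. The desired probability is the expectation of $\prod_{s\notin Y}p_s$ in this forced run. Every multiplier is at least $\varepsilon$, and $(1-\varepsilon)/p+\varepsilon\ge p^{-(1-\varepsilon)}$. So the product of the final weights of the $m$ entries is at least
$$\varepsilon^{k|Y|}\prod_{s\notin Y}p_s^{-(1-\varepsilon)k}.$$
By the AM–GM inequality it is at most $(Q/m)^m$. Rearranging proves the claim. ∎

Lemma A.3 is useful when the paths of a policy cover the states evenly. The difficulty is that the explorer may deliberately look for policies whose paths avoid some states. The following lemma limits its ability to do so. Its greedy step is in the spirit of the container method (Kleitman and Winston, 1982).

**Lemma A.4.** *Let $\tau(\sigma)$ be stopping times. Let $m\le N$ and $n\le NH$ be positive integers with $n=\Omega(NH)$, and let $B\ge N$. Call $\sigma\in\Pi(\tau)$ a candidate if, for some set of $m$ trees, at least $n$ labels on its paths in those trees are opened after $\tau(\sigma)$. Except with probability $e^{-N}$, the bound $|\Pi(\tau)|\le e^B$ implies*
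$$\log\#\{\text{candidates}\}\le\frac{mS\log(NK/m)}{(1-\varepsilon)(1-2\varepsilon)n}+O(B/D)+o(N).$$

*Proof.* Set
$$k=\frac{(1-2\varepsilon)n}{S},\qquad\kappa=\frac{\varepsilon^2n}{2S},\qquad z=\frac{24B}{\kappa},\qquad b=\frac{8(z\log A+N)}{\kappa}.$$
Then $\kappa=\Theta(D)\gg\log H$ and $\kappa\le D$. Consequently $z,b\ge S/H$ and $\varepsilon b\ge H$.

*Chains.* A *chain* is a sequence $(\sigma_l,I_l,Y_l)_{l=1}^j$ of policies, sets of $m$ trees, and pairwise disjoint sets of states, such that:

- $|Y_l|\ge b$ for $l\ge2$;
- $\sigma_l=\sigma_1$ outside $Y_1\cup\dots\cup Y_l$;
- $\sum_{l<j}|Y_l|\le z<y$, where $y=\sum_{l\le j}|Y_l|$ is its *size*.

The chain is *realized* if two conditions hold for every $l$. First, at least $n$ labels on the paths of $\sigma_l$ in $I_l$ are opened after $\tau(\sigma_1)$. Second, each state of $Y_l$ occurs in fewer than $k$ of the final records of $\sigma_l$ in $I_l$.

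*The probability of one chain.* Fix a chain and consider only the indices with $|Y_l|\ge b$. These sets have total size $y'\ge y-b$. An opening is *$l$-active* if it reveals one of the first $n$ labels in the first condition above. It is a *hit* if, for some $l$ for which it is active, its label lies in $Y_l$ and differs from the labels of all its ancestors.

Activity is known before the opening, and the sets $Y_l$ are disjoint. So the conditional probability $h_t$ of a hit at time $t$ satisfies
$$h_t\ge\sum_{l\text{ active}}\frac{|Y_l|-H}{S}\ge(1-\varepsilon)\sum_{l\text{ active}}\frac{|Y_l|}{S}.$$
The process $\exp\big(-\varepsilon\,\#\text{hits}+(1-e^{-\varepsilon})\sum_th_t\big)$, started at $\tau(\sigma_1)$, is a supermartingale. If the chain is realized, there are at most $ky'$ hits and $\sum_th_t\ge(1-\varepsilon)ny'/S$. Since $(1-e^{-\varepsilon})(1-\varepsilon)-\varepsilon(1-2\varepsilon)\ge\varepsilon^2/2$, Markov's inequality gives
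$$\mathbb P(\text{realized}\mid\mathcal F_{\tau(\sigma_1)})\le e^{-\kappa(y-b)}.\tag{2}$$

*The number of chains.* Fix $\sigma_1$ and the size $y$. We have $j-1\le y/b\le H$ and $\binom Sy\le(eH)^y$. The sets $Y_l$ can thus be chosen in at most $(eH(H+1))^y$ ways. The pairs $(\sigma_l,I_l)$ with $l<j$ have at most $(A^z2^N)^{y/b}\le e^{\kappa y/8}$ choices. The last pair has at most $A^y2^N$. As $\kappa\gg\log H$, there are at most $e^{\kappa y/4+N}$ chains.

By (2), the conditional probability that some chain starting at $\sigma_1$ is realized is at most
$$\sum_{y>z}e^{-3\kappa y/4+8z\log A+9N}\le2e^{-\kappa z/2+9N}\le e^{-2B}.$$
By Lemma A.2, except with probability $e^{-B}$, the bound $|\Pi(\tau)|\le e^B$ implies that no chain is realized. Assume from now on that none is.

*Counting the candidates.* For each candidate $\sigma$, fix a witnessing set $I(\sigma)$ of trees. Let $Y(\sigma)$ be the states occurring in fewer than $k$ of its final records in $I(\sigma)$. Then $|Y(\sigma)|\le z$, since otherwise a chain of length one is realized.

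For $\xi\in\mathcal A^{\mathcal S}$, let $\mathcal C(\xi)$ be the set of candidates $\sigma$ that equal $\xi$ outside $Y(\sigma)$. If it is nonempty, let $\sigma_1$ be a member with the least $\tau$, and set $Z=Y_1=Y(\sigma_1)$. While some member $\sigma$ has $|Y(\sigma)\setminus Z|\ge b$, take it as the next $\sigma_l$, put $Y_l=Y(\sigma)\setminus Z$, and add $Y_l$ to $Z$.

Every member $\sigma$ equals $\sigma_1$ outside $Y(\sigma)\cup Y(\sigma_1)$. So if $|Z|$ ever exceeded $z$, the sequence built up to that point, with $I_l=I(\sigma_l)$, would be a realized chain. The procedure therefore stops with $|Z|\le z$. Each member then differs from $\sigma_1$ only on $Z$ and on fewer than $b$ further states. Since $b\ge S/H$,
$$\log|\mathcal C(\xi)|\le z\log A+b\log(eAH)=O(B/D)+o(N).\tag{3}$$

Finally, draw $\xi$ by applying Lemma A.3 to the $NK$ records. Each candidate belongs to $\mathcal C(\xi)$ with probability at least
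$$\exp\Big(-\frac{(m/k)\log(NK/m)+z\log(1/\varepsilon)}{1-\varepsilon}\Big).$$
Summing over the candidates and comparing with (3) proves the lemma. ∎

We now prove the proposition. The first three steps shrink the list of relevant policies, and the last bounds their payoffs.

**Step 1: a list of size $e^{O(ND)}$.** This is a compression argument in the sense of Littlestone and Warmuth (1986). Put $n_0=\lceil2S(3+\log A)\rceil$ and $a_r=S2^{-r}$. Let $r^*$ be the least $r\ge0$ with $a_r<N\log K$. Since $N\ge S/H$, we have $r^*=O(\log H)$.

Let $t_r(\sigma)$ be the time at which the $(rn_0)$-th label on the paths of $\sigma$ is opened, with $t_0=0$. Let $U_r(\sigma)$ be the set of states absent from these $rn_0$ labels. We show by induction on $r\le r^*$ that, except with probability $re^{-N}$, every $\sigma\in\Pi(t_r)$ has $|U_r(\sigma)|\le a_r$. The case $r=0$ is immediate.

A policy is determined by its $N$ records at time $t_r(\sigma)$ and its actions on $U_r(\sigma)$. So the claim for $r$ implies
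$$|\Pi(t_r)|\le K^NA^{a_r}.\tag{4}$$
For $r<r^*$, this is at most $e^{(1+\log A)a_r}$. Fix $\sigma$ with $|U_r(\sigma)|\le a_r$. The conditional probability that $n_0$ further labels are opened on its paths and miss more than $a_r/2$ states of $U_r(\sigma)$ is at most
$$2^{a_r}e^{-n_0a_r/(2S)}\le e^{-(2+\log A)a_r}.$$
By Lemma A.2, the induction step fails with probability at most $e^{-a_r}\le e^{-N}$.

Set $\tau_1=t_{r^*}$. By (4), $\log|\Pi(\tau_1)|\le(1+\log A)N\log K=O(ND)$. Each policy has used only $r^*n_0=O(S\log H)=o(NH)$ labels.

**Step 2: a list of size $e^{O(N)}$.** Put $n_1=\lceil\varepsilon^2NH\rceil$. Let $\tau_2(\sigma)$ be the time at which the $(r^*n_0+n_1)$-th label on the paths of $\sigma$ is opened. Apply Lemma A.4 to $\tau_1$, with $m=N$, $n=n_1$ and $B=O(ND)$. The candidates are exactly $\Pi(\tau_2)$. Since $(S/H)\log K=O(N)$, we get $\log|\Pi(\tau_2)|=O(N)$.

**Step 3: the sharp constant.** Put $m=\lceil\varepsilon N\rceil$. Let $\tau_3(\sigma)$ be the first time at which all $H$ labels on $m$ of the paths of $\sigma$ are open. At most $r^*n_0+n_1\le2\varepsilon mH$ of these labels were open at time $\tau_2(\sigma)$. So every member of $\Pi(\tau_3)$ is a candidate for $\tau_2$ with $n=\lceil(1-2\varepsilon)mH\rceil$. Lemma A.4 with $B=O(N)$ gives
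$$\log|\Pi(\tau_3)|\le B_3:=N\Big(\frac{x}{(1-\varepsilon)(1-2\varepsilon)^2}+\varepsilon\Big).$$

**Step 4: the payoffs.** At time $\tau_3(\sigma)$, at most $m$ leaves of $\sigma$ are open. Given the history and all the labels, its other leaves hold independent objects with their original laws. Since each $\Lambda_i\ge0$,
$$\mathbb E\big[e^{\lambda N\tilde J(\sigma)}\mid\mathcal F_{\tau_3(\sigma)}\big]\le\exp\Big(\lambda m+\sum_i\Lambda_i\Big).$$
By Markov's inequality and Lemma A.2, outside a further event of probability $e^{-\varepsilon N}$, every $\sigma\in\Pi(\tau_3)$ satisfies
$$\lambda N\tilde J(\sigma)\le\lambda m+\sum_i\Lambda_i+B_3+\varepsilon N.$$
A policy whose $N$ paths are open belongs to $\Pi(\tau_3)$. The total failure probability is at most $(r^*+2)e^{-N}+e^{-\varepsilon N}=e^{-\Omega(N)}$. Choosing $\varepsilon$ small in terms of $x$, $\lambda$ and $\delta$ finishes the proof. ∎

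### A.4 Proof of Theorem 3

Let $U_i$ be the set of unassigned states before agent $i$ acts. Let $T$ be the first $i$ with $|U_i|<SH^{\delta/2-1}$. Condition on the past at a turn $i<T$. Task $i$ is independent of this past, so the number $X_j$ of states of $U_i$ in its $j$-th episode is hypergeometric. Its mean is $\mu=H|U_i|/S\ge H^{\delta/2}$, and its variance is at most $\mu$. Therefore
$$\mathbb E\max_jX_j\le\mu+\sqrt{M\mu}=(1+o(1))\mu.$$

Since $|U_i|\gg H$, the increment
$$\Delta_i=\log\frac{|U_i|}{|U_{i+1}|}\le\frac{\max_jX_j}{|U_i|-H}$$
lies in $[0,1]$ and has conditional mean at most $(1+o(1))H/S$. Over the turns $i\le N$ with $i<T$, the conditional means and the conditional variances each sum to at most $(1+o(1))D$. By Chebyshev's inequality for martingales, these increments sum to more than $(1-\delta/2)\log H$ with probability $o(1)$. Hence $\mathbb P(T\le N)=o(1)$.

At a turn $i<T$, two given episodes end in the same state-action pair with probability at most $\mathbb EA^{-X_1}+H/w=o(1)$. When the $M$ final pairs are distinct, their rewards are independent draws from $\nu$. Assigned actions never change, so the output policy collects the largest of these rewards in task $i$. Averaging over $i$ proves the theorem. ∎

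### A.5 Proof of Theorem 4

Each task has at least $2^L$ states, so $S/L^2\to\infty$ and $N\to\infty$.

**(a)** We may assume that $x=\lim(\log M)/D$ is finite. For every state-action pair, draw an *evaluation successor* from its transition law, independently of everything the learner sees. Let $\tilde J(\sigma)$ be the average return of $\sigma$ under these successors. Then $\mathbb EJ(\hat\sigma)=\mathbb E\tilde J(\hat\sigma)$.

First let the states have independent uniform names, and extend the learner arbitrarily to transcripts with repeated names. In each task, the states of depth at most $L$ that are reachable through evaluation successors form a complete $A$-ary tree. Its labels are the names of its internal states. The object at a leaf $z$ consists of the names, action permutations and evaluation successors in the whole subtask rooted at $z$.

Condition on all other randomness. This gives the forest model with depth $L$. An episode that leaves the tree before depth $L$ never returns to it, so each episode can be simulated by opening at most $L+1$ nodes. After the paths of $\hat\sigma$ are opened too, $q\le(M+1)(L+1)$.

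Because of the action permutations, every fixed $\sigma$ has expected payoff $u_i(z)$ at the leaf $z$. By Hoeffding's lemma we may take $\Lambda_i=\lambda\max_zu_i(z)+\lambda^2/8$. Proposition 1 gives, except with probability $e^{-\Omega(N)}$,
$$\tilde J(\hat\sigma)\le\frac1N\sum_i\max_zu_i(z)+\frac x\lambda+\frac\lambda8+\delta.$$

The scrambled model is this model conditioned on the names being distinct within each task. That event has probability $(1-o(1))^N=e^{-o(N)}$, so the failure probability still tends to zero. Finally, $\inf_{\lambda>0}(x/\lambda+\lambda/8)=\sqrt{x/2}$, and $\delta$ is arbitrary.

**(b)** Fix $y$ with $\log(1/p)<y<\log(1/p)/(1-\delta)$, so that the set $F$ of Algorithm 1 exists. Let $z_i(\sigma)$ be the state that $\sigma$ reaches at depth $L$ of task $i$, and set
$$W_i(\sigma)=\frac{V_i^\sigma}{u_i(z_i(\sigma))},\qquad W(\sigma)=\prod_{i=1}^NW_i(\sigma).$$
Given all names and the permutations at depths less than $L$, each $W_i(\sigma)$ has mean one. Also $W(\sigma)\le p^{-N}$, and $W(\sigma)>0$ implies $J(\sigma)=1$.

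Suppose $\sigma$ and $\sigma'$ differ on at least $\eta N$ states. The first $L$ names on the path of $\sigma$ form a uniform $L$-subset of $\mathcal S$, so $z_i(\sigma)=z_i(\sigma')$ with probability at most $e^{-\eta D}$. If these states differ, their subtasks are disjoint, and $W_i(\sigma)$ and $W_i(\sigma')$ are conditionally independent. If they coincide, the conditional mean of the product is at most $1/p$. Hence
$$\mathbb E[W(\sigma)W(\sigma')]\le(1+e^{-\eta D}/p)^N=e^{o(N)}.$$
Lemma A.1 with $v=1$ gives $J^*\to1$ in probability. ∎
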